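# Count Your Pairs Before They Hatch: Sharp Effective-Sample-Size Guarantees for Adequacy–Fluency Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

The adequacy–fluency balance of a machine translation meta-evaluation can be tuned by reweighting its $K$ systems, at a cost in effective sample size (ESS). The balances of individual system pairs determine which targets are reachable. We ask what they say about the cost. If $C$ pairs oppose a reachable target, the worst-case optimal ESS is exactly $K-\lfloor(\sqrt{8C+1}-1)/2\rfloor$. In particular, every dataset reaches its median pairwise balance with ESS at least $(1-1/\sqrt2)K$, and this constant is optimal. The reason is structural: the optimal ESS always exceeds the pathwidth of the graph of non-opposing pairs. For every graph, the resulting guarantee is optimal up to a logarithmic factor, and it is exact once fluency is split into two or more categories. As a by-product, any bivariate sample with $C$ concordant pairs has nonpositive covariance after deleting at most $\sqrt{2C}$ points.

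## 1 Introduction

Automatic scorers for machine translation (MT) are compared by how well they reproduce human rankings of a pool of systems. The comparison leans towards adequacy or fluency according to which aspect varies more within the pool (Shayegh et al., 2025).

Shayegh and Kazemi (2026) turn this lean into a parameter $\beta$ and reweight the systems to meet a target value with the largest possible ESS. They prove that a target is reachable exactly when it lies between the smallest and largest balance of a *pair* of systems. Reachability is a weak promise, however. It can be met by a pool of effectively two systems, and their experiments show that meta-evaluation degrades as ESS falls.

They also observe that a dataset's room for reweighting seems tied to the spread of its pairwise balances, whose medians and interquartile ranges they tabulate. This raises a question: **if the target lies well inside the distribution of pairwise balances, must it be reachable with a large ESS?**

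There is reason to doubt it. A pairwise balance records the direction of the gap between two systems and ignores its size, so one large opposing gap can outweigh any number of small favourable ones. We could keep only a set of systems in which every pair is favourable. But even when half of all pairs are favourable, the largest such set may have two members.

We show that the answer is nevertheless yes, with no assumption on the scores. Our contributions are: (1) the exact worst-case ESS for every pool size and number of opposing pairs; (2) a stronger guarantee through pathwidth, with constructions showing that this is the right graph parameter; and (3) an extension to finer error taxonomies, where lowering an aspect's share keeps the guarantee but raising it has a threshold at the median.

## 2 Background and Related Work

### 2.1 Reweighting and Deleting Data

**Balance control.** Shayegh and Kazemi (2026) introduce the optimization problem we study and solve it exactly on any given pool. Our results are a quantitative form of their reachable-range theorem.

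**Robustness auditing.** After a linear change of coordinates, meeting a balance target means making a covariance vanish (§4.1). Broderick et al. (2020) ask how many samples must be dropped to overturn the sign of a regression coefficient. Moitra and Rohatgi (2023) give algorithms for a fractional version, and Azar et al. (2025) give bounds under sub-Gaussian sampling. Our bound is deterministic and uses only ranks. We know of no earlier sharp bound of this kind.

### 2.2 Orders and Graph Width

The favourable pairs form the incomparability graph of a partial order. Fox et al. (2010) and Tomon (2016) find large complete bipartite and multipartite subgraphs in dense comparability and incomparability graphs. We borrow the counting idea behind their density threshold of $1/2$ for Theorem 4(a).

Our main proof instead applies a fixed-point argument to a *bramble* (Seymour and Thomas, 1993), using a theorem of Habib and Möhring (1994). With two aspects, the sets it considers correspond to the scanlines of Bodlaender et al. (1995). Our extremal pools add numerical scales to the classical correspondence between nested intervals and two-dimensional orders (Dushnik and Miller, 1941).

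## 3 Approach

### 3.1 Witness Pairs

A *pool* consists of $K$ systems with distinct scores $(a_k,f_k)\in\mathbb R\times\mathbb R^d$. The setting of Shayegh and Kazemi (2026) is $d=1$. Larger $d$ compares adequacy with several other error categories, such as grammar and style.

A *weighting* is a probability vector $w$. We write $u$ for the uniform weighting and $u_S$ for the uniform weighting on a subset $S$. Let

$$\mu(f;w)=\sum_k w_kf_k,\qquad \sigma(f;w)^2=\sum_k w_k\|f_k-\mu(f;w)\|^2,$$

with the same notation for other scores. The balance and the pairwise balances are

$$\beta(w)=\frac{\sigma(a;w)^2}{\sigma(a;w)^2+\sigma(f;w)^2},\qquad \beta_{kl}=\frac{(a_k-a_l)^2}{(a_k-a_l)^2+\|f_k-f_l\|^2}.$$

The natural balance is $\beta_0=\beta(u)$. Fix a target $\hat\beta\in(0,1)$. A weighting is *feasible* if it has at least two positive entries and $\beta(w)=\hat\beta$. Let $\mathrm{ESS}^\star$ be the largest value of $\mathrm{ESS}(w)=1/\sum_k w_k^2$ over feasible weightings.

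Rescale the scores as $x_k=\sqrt{1-\hat\beta}\,a_k$ and $y_k=\sqrt{\hat\beta}\,f_k$, and put

$$Q_{kl}=(x_k-x_l)^2-\|y_k-y_l\|^2.$$

The pairwise formula for variance gives

$$b(w):=\sigma(x;w)^2-\sigma(y;w)^2=\sum_{k<l}w_kw_lQ_{kl},\tag{1}$$

and $b(w)$ has the sign of $\beta(w)-\hat\beta$.

Until §4.2 we consider lowering the balance, $\hat\beta\le\beta_0$. For $d=1$ this loses nothing, because we may exchange the two aspects. A pair is a *witness* if $Q_{kl}\le0$, that is, $\beta_{kl}\le\hat\beta$. Otherwise it *opposes* the target. The witnesses are the edges of the *witness graph* $G$.

### 3.2 Centred Weightings

The next observation controls the sign of (1) without comparing the sizes of its terms.

**Proposition 1.** *Let $m\in\mathbb R$ and $c\in\mathbb R^d$. If $|x_k-m|\le\|y_k-c\|$ on the support of $w$ and $\mu(y;w)=c$, then $b(w)\le0$. If $\|y_k-c\|\le|x_k-m|$ on the support and $\mu(x;w)=m$, then $b(w)\ge0$.*

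*Proof.* The mean minimizes the mean squared distance, so in the first case

$$\sigma(x;w)^2\le\sum_k w_k(x_k-m)^2\le\sum_k w_k\|y_k-c\|^2=\sigma(y;w)^2.$$

The second case is symmetric. ∎

The difficulty is that the permitted support depends on $c$, while $c$ must be the mean of a well-spread weighting on that support. We resolve this with a fixed point.

### 3.3 The Guarantee

The *ply* of a family of closed intervals is the largest number of them sharing a point. The *pathwidth* $\mathrm{pw}(G)$ is one less than the smallest ply of an *interval model* of $G$, meaning an assignment of intervals to vertices in which adjacent vertices receive intersecting intervals (see Bodlaender, 1998).

**Theorem 1 (Pathwidth guarantee).** *Let $r=\mathrm{pw}(G)+1$.*

*(a) Some weighting $v$ has $b(v)\le0$ and $\max_k v_k\le1/r$.*

*(b) If $d=1$, then $v$ can be taken uniform on a set of at least $r$ systems.*

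*(c) If $\hat\beta\le\beta_0$ and $G$ has an edge, some feasible $w$ has $\max_k w_k\le1/r$. Hence $\mathrm{ESS}^\star\ge r$.*

(Proof in Appendix A.1.)

A graph with few non-edges has large pathwidth, which leads to the answer to our question. Let

$$J(C)=\Big\lfloor\frac{\sqrt{8C+1}-1}{2}\Big\rfloor\le\sqrt{2C}$$

be the largest integer $j$ with $j(j+1)/2\le C$.

**Theorem 2 (Exact worst case).** *Fix $d\ge1$ and $0\le C<\binom K2$. Over all pools of $K$ systems with $\hat\beta\le\beta_0$ and exactly $C$ opposing pairs,*

$$\inf\ \mathrm{ESS}^\star=K-J(C).$$

(Proof in Appendix A.2.)

Consequently, if at most a fraction $\phi<1$ of the pairs oppose the target, then

$$\mathrm{ESS}^\star/K\ \ge\ 1-\sqrt\phi,\tag{2}$$

and no larger constant holds for all $K$. At the median pairwise balance this is $1-1/\sqrt2\approx29.3\%$.

The same number is the breakdown point of the Theil–Sen slope (see Rousseeuw and Leroy, 1987). In both cases it arises because this fraction of the points touches half of the pairs.

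### 3.4 Optimality of Pathwidth

Could another feature of the witness graph give a much better guarantee? For a graph $H$ on the $K$ systems, let $\mathcal E_d(H)$ be the infimum of $\mathrm{ESS}^\star$ over pools with $\hat\beta\le\beta_0$ in which every edge of $H$ is a witness. This is the best guarantee obtainable from knowing that those pairs are witnesses.

**Theorem 3 (Best guarantee from a graph).** *Let $H$ be any graph with an edge, and let $r=\mathrm{pw}(H)+1$.*

*(a) For every $d\ge2$, $\mathcal E_d(H)=r$.*

*(b) For $d=1$, $r\le\mathcal E_1(H)\le O(r\log r)$, with an absolute implied constant.*

(Proof in Appendix A.3.)

For example, one outlying system that forms a witness with all others guarantees only ESS $2$. Arranging roughly the same number of witnesses as a complete bipartite graph with sides of size $\sqrt K$ guarantees ESS $\sqrt K+1$.

## 4 Analysis

### 4.1 Main Consequences

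**Covariance after deletion.** Given points $(p_k,s_k)\in\mathbb R^2$, set

$$x_k=\tfrac12(p_k+s_k),\qquad y_k=\tfrac12(p_k-s_k),\qquad\text{so that}\quad Q_{kl}=(p_k-p_l)(s_k-s_l).\tag{3}$$

Then $b(w)$ is the weighted covariance of $p$ and $s$, and the opposing pairs are the concordant pairs counted by Kendall's $\tau$.

**Corollary 1.** *If $K$ points in the plane have $C$ concordant pairs, deleting some set of at most $J(C)$ points leaves nonpositive covariance. This is best possible for every $C<\binom K2$.* (Proof in Appendix A.2.)

The case $C=0$ is Chebyshev's sum inequality. Deleting a point from each concordant pair can take $C$ deletions, whereas $\sqrt{2C}$ always suffice. After reflecting one coordinate, the corollary also relates two meta-metrics. A scorer that misorders $C$ system pairs has nonnegative covariance with the human scores once at most $J(C)$ suitably chosen systems are removed.

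**WMT pools.** The eleven pools of Shayegh and Kazemi (2026) have 12 to 16 systems. At the median pairwise balance, Theorem 2 guarantees ESS $5$ for $K\in\{12,13,14\}$ and ESS $6$ for $K\in\{15,16\}$. Their scorer comparison requires $\mathrm{ESS}\ge K-1$, which a pair count alone guarantees exactly when $C\le2$.

### 4.2 Additional Analysis

**Few witnesses need not mean low ESS.** The link between pairwise balances and reweighting capacity runs in one direction only.

**Proposition 2.** *For every $K\ge3$, there are pools with $d=1$, $\hat\beta<\beta_0$ and a single witness whose $\mathrm{ESS}^\star$ is arbitrarily close to $K$.*

*Proof.* In the coordinates (3), take $(1,0)$, $(0,1)$ and $(-j\delta,-j\delta)$ for $1\le j\le K-2$, with $\delta>0$. Then $Q_{12}=-1$. All other $Q_{kl}$ are positive, and their sum $g$ takes every positive value as $\delta$ varies. Choose $g$ slightly above $1$, so that $b(u)>0$. The weighting proportional to $(1,1,\tau,\dots,\tau)$ has $b\le0$ at $\tau=1/g$, so it is feasible for some $\tau\in[1/g,1]$. Let $g\to1$. ∎

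**Raising one aspect against several.** For $d\ge2$ the two directions are no longer symmetric. When $\hat\beta\ge\beta_0$, the favourable pairs are those with $\beta_{kl}\ge\hat\beta$. Let $W$ be their number.

**Theorem 4 (Threshold at the median).**

*(a) If $\hat\beta\ge\beta_0$ and $W>K^2/4$, then $\mathrm{ESS}^\star\ge1+(W-K^2/4)/K$.*

*(b) For every $d\ge2$ and even $K\ge4$, some pool has $\hat\beta>\beta_0$ and $W=K^2/4$, yet $\mathrm{ESS}^\star\le36K^{4/5}$ if $d=2$ and $\mathrm{ESS}^\star=2$ if $d\ge3$.*

(Proof in Appendix A.4.)

Thus, with three or more categories, any fixed positive fraction of favourable pairs guarantees ESS linear in $K$ for lowering one category's share. For raising it, a fixed fraction gives such a guarantee if and only if it exceeds $1/2$.

## 5 Conclusion

Pairwise balances limit how much effective sample size a target can cost. We determined the exact worst case from the number of opposing pairs and traced it to the pathwidth of the witness graph.

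**Using the guarantee in practice.** Bound (2) can be read from the sorted pairwise balances for a whole sweep of targets. It also tolerates annotation noise. If only some pairs can be trusted to be witnesses, the rest may be counted as opposing, and the true scores still admit a weighting with the resulting ESS. For $d=1$ the witness graph is a permutation graph, so the stronger bound of Theorem 1 is computable in polynomial time (Bodlaender et al., 1995).

## Limitations

Our guarantees are worst-case, and we report no experiments. The extremal pools have gaps on widely different scales, so real pools may retain much more ESS. A large ESS also does not by itself make scorer rankings stable.

Theorems 2 and 3(a) are exact. We do not know whether the logarithm in Theorem 3(b) is needed, and we do not claim that the constant in Theorem 4(a) or the exponent $4/5$ is optimal.

## References

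- E. Azar, M. J. Feldman, and B. Nadler. 2025. Robustness of OLS to sample removals: Theoretical analysis and implications. arXiv:2512.23069.
- H. L. Bodlaender. 1998. A partial $k$-arboretum of graphs with bounded treewidth. *Theoretical Computer Science*, 209.
- H. L. Bodlaender, T. Kloks, and D. Kratsch. 1995. Treewidth and pathwidth of permutation graphs. *SIAM Journal on Discrete Mathematics*, 8.
- T. Broderick, R. Giordano, and R. Meager. 2020. An automatic finite-sample robustness metric: When can dropping a little data make a big difference? arXiv:2011.14999.
- B. Dushnik and E. W. Miller. 1941. Partially ordered sets. *American Journal of Mathematics*, 63.
- J. Fox, J. Pach, and C. D. Tóth. 2010. Turán-type results for partial orders and intersection graphs of convex sets. *Israel Journal of Mathematics*, 178.
- M. Habib and R. H. Möhring. 1994. Treewidth of cocomparability graphs and a new order-theoretic parameter. *Order*, 11.
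- S. Kakutani. 1941. A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal*, 8.
- A. Moitra and D. Rohatgi. 2023. Provably auditing ordinary least squares in low dimensions. *ICLR*. arXiv:2205.14284.
- P. J. Rousseeuw and A. M. Leroy. 1987. *Robust Regression and Outlier Detection*. Wiley.
- P. D. Seymour and R. Thomas. 1993. Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory, Series B*, 58.
- B. Shayegh and N. Kazemi. 2026. Mind which bird you favour: Parameterizing adequacy–fluency balance in meta-evaluation of machine translation. arXiv:2609.14795.
- B. Shayegh et al. 2025. Feeding two birds or favoring one? Adequacy–fluency tradeoffs in evaluation and meta-evaluation of machine translation. *WMT*.
- I. Tomon. 2016. Turán-type results for complete $h$-partite graphs in comparability and incomparability graphs. *Order*, 33.

## A Proofs

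We use two elementary facts about finite families of closed intervals. If they intersect pairwise, they all contain the smallest right endpoint. Also, a slight enlargement makes all endpoints distinct without changing which pairs intersect, and hence without changing the ply.

### A.1 Proof of Theorem 1

We rely on three published results.

1. The incomparability graph of a finite partial order has pathwidth equal to its treewidth (Habib and Möhring, 1994).
2. A *bramble* is a family of nonempty connected vertex sets, any two of which intersect or are joined by an edge. A graph of treewidth $r-1$ has a bramble such that every set meeting all its members has at least $r$ vertices (Seymour and Thomas, 1993).
3. Let $Y\subset\mathbb R^d$ be nonempty, compact and convex. If $\Gamma$ maps points of $Y$ to nonempty convex subsets of $Y$ and has closed graph, then $c\in\Gamma(c)$ for some $c$ (Kakutani, 1941).

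**[Part (a)]** Write $k\prec l$ when $x_l-x_k>\|y_l-y_k\|$. By the triangle inequality this is a strict partial order, and its incomparability graph is $G$. Results 1 and 2 give a bramble $\mathcal B$ whose members cannot all be met by fewer than $r$ systems.

For $c\in\mathbb R^d$, define

$$I_k(c)=\big[\,x_k-\|y_k-c\|,\ x_k+\|y_k-c\|\,\big].$$

If $kl$ is a witness, then $|x_k-x_l|\le\|y_k-y_l\|\le\|y_k-c\|+\|y_l-c\|$, so $I_k(c)$ meets $I_l(c)$. Therefore the sets $\bigcup_{k\in X}I_k(c)$, for $X\in\mathcal B$, are pairwise intersecting intervals. They all contain

$$m(c)=\min_{X\in\mathcal B}\ \max_{k\in X}\ \big(x_k+\|y_k-c\|\big),$$

which is continuous in $c$. It follows that

$$B(c)=\{k:\ |x_k-m(c)|\le\|y_k-c\|\}$$

meets every member of $\mathcal B$. Hence $|B(c)|\ge r$ for every $c$.

Let $Y$ be the convex hull of the $y_k$. For $c\in Y$, let $\Gamma(c)$ be the set of means $\mu(y;v)$ over weightings $v$ supported on $B(c)$ with $\max_k v_k\le1/r$. This set is convex, and it is nonempty because $u_{B(c)}$ qualifies.

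To check that the graph is closed, let $c_n\to c$ and let $v^{(n)}$ qualify for $c_n$. Pass to a subsequence with $v^{(n)}\to v$. If $v_k>0$, then $k\in B(c_n)$ for all large $n$, so $k\in B(c)$ by continuity. Thus $v$ qualifies for $c$.

Result 3 now gives a point $c$ and a qualifying $v$ with $\mu(y;v)=c$. Proposition 1 yields $b(v)\le0$.

**[Part (b)]** Keep this $c$ and $v$, and let $B=B(c)$. If $|B|=r$, then $v=u_B$ and we are done. Otherwise, let $S^-$ and $S^+$ consist of $r$ members of $B$ with the smallest and the largest $y_k$, respectively. Since $v_k\le1/r$,

$$\mu(y;u_{S^-})\le c\le\mu(y;u_{S^+}).$$

Grow $S^-$ to $B$ and then shrink $B$ to $S^+$, one system at a time. Every set visited has at least $r$ members, and $c$ lies weakly between the $y$-means of two consecutive ones. Call them $S$ and $T=S\cup\{k\}$.

The weightings $v_\theta=(1-\theta)u_S+\theta u_{\{k\}}$, for $0\le\theta\le1/|T|$, run from $u_S$ to $u_T$. By (1),

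$$\frac{b(v_\theta)}{1-\theta}=(1-\theta)\,b(u_S)+\frac{\theta}{|S|}\sum_{l\in S}Q_{kl},$$

which is affine in $\theta$. Some $v_\theta$ has $y$-mean $c$, and there this function is nonpositive by Proposition 1. It is therefore nonpositive at an endpoint, so $b(u_S)\le0$ or $b(u_T)\le0$.

Neither (a) nor (b) used that the score vectors are distinct.

**[Part (c)]** We have $b(v)\le0\le b(u)$, so $b(w)=0$ for some $w$ on the segment from $v$ to $u$. Since $1/K\le1/r$, all entries of $w$ are at most $1/r$. As $G$ has an edge, $r\ge2$, so $w$ has at least two positive entries and is feasible. Finally, $\sum_k w_k^2\le\max_k w_k\le1/r$. ∎

### A.2 Proof of Theorem 2 and Corollary 1

We first turn intervals into pools.

**Lemma 1 (Interval pools).** *Let $I_1,\dots,I_K$ have distinct endpoints, ply $\omega$ and at least one disjoint pair. For $d\in\{1,2\}$ and $\varepsilon>0$, there is a pool with $\hat\beta<\beta_0$ in which $b(w)\le0$ implies $\mathrm{ESS}(w)\le\omega+\varepsilon$. Its witnesses are exactly the nested pairs if $d=1$, and exactly the intersecting pairs if $d=2$.*

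*Proof.* Relabel the endpoints as $1,\dots,2K$ in order, and write $I_k=[\lambda_k,\rho_k]$. For $M\ge2$, use (3) with

$$p_k=M^{\lambda_k},\qquad s_k=-M^{-\rho_k}.$$

Both are increasing functions of the corresponding endpoint. So $Q_{kl}<0$ for nested pairs and $Q_{kl}>0$ for all others.

With $e=\max(\lambda_k,\lambda_l)-\min(\rho_k,\rho_l)$, we have $M^e/4\le|Q_{kl}|\le M^e$. Hence $Q_{kl}\ge M/4$ for disjoint pairs, and $|Q_{kl}|\le1/M$ for intersecting pairs.

For $d=2$, append the coordinate $k$ to $y_k$. This subtracts $(k-l)^2$ from $Q_{kl}$ and makes every intersecting pair a witness.

In both cases, $Q_{kl}\ge-K^2$ for all pairs and $Q_{kl}\ge M/4-K^2$ for disjoint pairs. For large $M$, disjoint pairs therefore oppose the target and $b(u)>0$. Moreover, $b(w)\le0$ implies

$$(M/4-K^2)\sum_{k<l:\ I_k\cap I_l=\emptyset}w_kw_l\ \le\ K^2.$$

As $M\to\infty$, every limit point of such weightings is supported on pairwise intersecting intervals, hence on at most $\omega$ systems. Its ESS is at most $\omega$ by Cauchy–Schwarz. By compactness, the claim holds for large $M$. ∎

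Appending zero coordinates transfers a pool to any larger $d$. We also use the *trivial pool* $x_k=y_k=k$, in which every pair is a witness, $\beta_0=\hat\beta$ and $\mathrm{ESS}^\star=K$.

**[Lower bound]** Take an interval model of $G$ of ply $r=\mathrm{pw}(G)+1$, sorted by left endpoint. An earlier interval meeting the $i$-th contains its left endpoint, so there are at most $r-1$ of these. Thus

$$C\ \ge\ \sum_{i>r}(i-r)=\frac{(K-r)(K-r+1)}2,$$

which gives $r\ge K-J(C)$. Theorem 1(c) gives the lower bound in Theorem 2, and Theorem 1(b) gives the first claim of Corollary 1.

**[Upper bound]** For $C=0$, use the trivial pool. Otherwise, let $j=J(C)$ and write $C=j(j+1)/2+h$ with $0\le h\le j$. Since $C<\binom K2$, we have $j\le K-2$. Take the following intervals, with distinct endpoints:

- $j+1$ pairwise disjoint intervals;
- one interval containing $j+1-h$ of them and disjoint from the other $h$;
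- $K-j-2$ mutually nested intervals containing all of the above.

Exactly $C$ pairs are disjoint, all other pairs are nested, and the ply is $K-j$. Lemma 1 with $d=1$ gives a pool with $C$ opposing pairs and $\mathrm{ESS}^\star\le K-j+\varepsilon$. Applied to $w=u_S$ with $\varepsilon<1$, it also shows that $b(u_S)\le0$ forces $|S|\le K-j$. So Corollary 1 is sharp. ∎

### A.3 Proof of Theorem 3

Both lower bounds follow from Theorem 1(c), since adding edges cannot decrease pathwidth. In the constructions below, a family with no disjoint pair has ply $K$, and we then use the trivial pool in place of Lemma 1.

**[Part (a)]** Apply Lemma 1 with $d=2$ to an interval model of $H$ of ply $r$.

**[Part (b)]** Apply the next lemma to that model, and then apply Lemma 1 with $d=1$.

**Lemma 2 (Nesting).** *Given intervals $I_1,\dots,I_K$ of ply $r\ge2$, there are intervals $I'_1,\dots,I'_K$, with distinct endpoints and ply $O(r\log r)$, such that $I'_k$ and $I'_l$ are nested whenever $I_k$ and $I_l$ meet.*

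*Proof.* We may assume that the endpoints are distinct integers.

**[Levels]** Among the inclusion-maximal intervals, choose a minimal subfamily covering the union of all the intervals. Call it level 1, remove it, and repeat. Each removal lowers the ply, so there are at most $r$ levels.

Each level has ply at most 2, because among three intervals with a common point, one is covered by the other two. An interval $I$ of level $j\ge i$ properly contains no interval of level $i$. So every level-$i$ interval meeting $I$ contains an endpoint of $I$, and

$$\text{an interval of level } j\ge i \text{ meets at most 4 intervals of level } i.\tag{4}$$

**[Ordering]** Given a linear order on a family, say that a point $t$ *reaches* $I$ if some increasing sequence of members starts with one containing $t$, ends with $I$, and has consecutive members intersecting.

Let $n$ be a power of two and $g(n)=24n+16n\log_2n$. We claim that every family $F$ drawn from $n$ consecutive levels has an order such that, for every $t$:

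1. the members reached from $t$ lie within a union of at most six members of $F$;
2. at most $g(n)$ of them lie entirely to the right of $t$, and at most $g(n)$ entirely to its left.

Treat each connected component of $\bigcup F$ separately. Let $t_1$ be its left end. Let $t_{i+1}$ be the largest right endpoint of a member containing $t_i$, stopping at the right end of the component. Read $t_i$ as $-\infty$ before this sequence and as $+\infty$ after it.

Each finite $[t_i,t_{i+1}]$ lies within one member. The members containing $t_i$ form a family $X_i$ of size at most $2n$, and all of them lie in $(t_{i-2},t_{i+1}]$. In particular, members of different families among $X_1,X_4,X_7,\dots$ do not meet. Place their union $X$ last in the order.

Suppose $t_i\le t<t_{i+3}$ with $i\equiv1\pmod3$. Reached members outside $X$ lie in $(t_i,t_{i+3})$, and reached members of $X$ belong to $X_i\cup X_{i+3}$. So all reached members lie in $(t_{i-2},t_{i+4}]$, which proves property 1. Also, at most $4n$ members of $X$ are reached.

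If $n=1$, order $F\setminus X$ arbitrarily. Property 1 and (4) bound the number of reached members by $24$.

If $n>1$, call a member of $F\setminus X$ *deep* if it belongs to the last $n/2$ levels, and *shallow* otherwise. Order both families by induction, and put the deep members first.

The reached deep members, together with $t$, fill an interval $[t',t'']$. This interval is a point or is covered by six deep members, so it meets at most $6\cdot4\cdot n/2=12n$ shallow members. A reached shallow member entirely to the right of $t''$ is reached from $t''$ within the shallow family, because the shallow part of its sequence must cover $t''$. The number of reached members to the right of $t$ is therefore at most

$$g(n/2)+12n+g(n/2)+4n=g(n).$$

The same count applies on the left, which proves the claim.

**[Enlarging]** Apply the claim to the whole family with $r\le n<2r$. Let $R_k$ be the set of points that reach $I_k$. It is an interval with integer endpoints, and the $R_k$ have ply at most $r+2g(n)$. If $I_l$ meets and precedes $I_k$, then $R_l\subseteq R_k$.

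Extend $R_k$ on both sides by $i/(3K)$, where $i$ is the position of $I_k$ in the order, and call the result $I'_k$. This keeps those containments, makes the endpoints distinct, and creates no new intersections. ∎

### A.4 Proof of Theorem 4

**[Part (a)]** Write $k\preceq l$ when $x_l-x_k\ge\|y_l-y_k\|$. This is a partial order with exactly $W$ comparable pairs. Let

$$U_k=\{l:k\preceq l\},\qquad D_k=\{l:l\preceq k\},\qquad r=\max_k\min(|U_k|,|D_k|).$$

Split the systems into those with $|U_k|\le r$ and the rest, which have $|D_k|\le r$. Charge a comparable pair within the first class to its lower member, and one within the second class to its upper member. Each system is charged at most $r-1$ times, and at most $K^2/4$ pairs cross the split. Thus

$$r\ge1+(W-K^2/4)/K>1.$$

Take $k$ attaining $r$, and let $s^+=\sum_{l\in U_k}(x_l-x_k)$ and $s^-=\sum_{l\in D_k}(x_k-x_l)$. Both are positive, and by symmetry we may assume $s^+\le s^-$. Give mass $1$ to each member of $U_k$ and mass $s^+/s^-$ to each member of $D_k\setminus\{k\}$, and normalize.

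The resulting weighting $v$ has entries at most $1/r$ and $\mu(x;v)=x_k$. Proposition 1 with $(m,c)=(x_k,y_k)$ gives $b(v)\ge0$. Since $b(u)\le0$, interpolating as in Theorem 1(c) gives $\mathrm{ESS}^\star\ge r$.

**[Part (b)]** Let $K=2n$, and choose distinct $z_1,\dots,z_n\in\mathbb R^{d-1}$ of norm at most $1$. For $1\le i,j\le n$, define systems with coordinates $(x;y)$ by

$$A_i=(\cosh iM;\ \sinh iM,\ 0),\qquad B_j=(0;\ 0,\ z_j).$$

Then

$$Q_{A_iA_{i'}}=2-2\cosh\big((i-i')M\big),\qquad Q_{B_jB_{j'}}=-\|z_j-z_{j'}\|^2,\qquad Q_{A_iB_j}=1-\|z_j\|^2\in[0,1].$$

So $W=n^2$, and $b(u)<0$ for large $M$.

**[Case $d\ge3$]** Take the $z_j$ to be unit vectors. All cross terms vanish, so $b(w)=0$ exactly when $w$ uses at most one system from each group. Hence $\mathrm{ESS}^\star=2$.

**[Case $d=2$]** Take $z_j=j/n$. The pair $A_1B_n$ shows that the target is reachable. Let $w$ be any limit point of feasible weightings as $M\to\infty$. Since $Q_{A_iA_{i'}}\to-\infty$, it uses at most one $A_i$, with some weight $\theta\ge0$. By (1),

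$$\sum_{j<j'}w_{B_j}w_{B_{j'}}\,\frac{(j-j')^2}{n^2}\ \le\ \theta(1-\theta).$$

If $\theta\ge n^{-2/5}/2$, then $\mathrm{ESS}(w)\le\theta^{-2}\le4n^{4/5}$.

Otherwise $\theta<1/2$. Under the normalized weights on the $B_j$, the index $j$ then has variance at most $n^2\theta/(1-\theta)\le n^{8/5}$. By Chebyshev's inequality, at least $3/4$ of this normalized weight lies on at most $4n^{4/5}+1\le5n^{4/5}$ systems. These systems carry weight at least $3/8$ under $w$, so Cauchy–Schwarz gives $\mathrm{ESS}(w)\le\frac{320}{9}n^{4/5}$.

Since $320/9<36$, compactness gives $\mathrm{ESS}^\star\le36n^{4/5}\le36K^{4/5}$ for large $M$. ∎
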